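# Local Forgetting in Disjunctive Logic Programs: Dialogues, Hierarchies and Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande and Wang define forgetting in a disjunctive logic program as keeping those SE consequences that avoid the forgotten atoms. We ask whether this can be done piece by piece, when the pieces may exchange only disjunctive rules. A single pass is known to lose information. We show that $m$ agents who overlap only in $n$ public atoms, and who speak in turn, recover the joint result after $(m-1)(n+1)+1$ messages and its answer sets after $2m-1$. Both numbers are optimal. Next we confine each agent to its own signature. A connected network of agents, each with a private atom, is complete for a non-empty target signature held by one of them exactly when all hold the target and the signatures are hierarchical. Finally we determine, for a fixed non-empty target, how many atoms a single step must handle in the worst case. The answer is $\Theta(w^2)$ for programs of pathwidth $w$. It is $\Theta(w\log n)$ for programs of treewidth $w$ with $n$ atoms, where $n$ is large relative to $w$. In the latter case derivations in Wong's calculus have worst-case length $n^{\Theta(w)}$, whereas resolution on the usual classical translation needs only $2^{O(w)}n$ steps.

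## 1 Introduction

*Forgetting* removes symbols from a knowledge base while retaining what it says about the others (Lin and Reiter 1994). In propositional logic the operation is *local*: an atom can be forgotten in the part of the knowledge base that mentions it, with no regard to the rest. Variable elimination along a tree decomposition (Rish and Dechter 2000) rests on this fact, as does message passing between partial theories (Amir and McIlraith 2005).

For disjunctive logic programs, Delgrande and Wang (2014; 2015) take the result of forgetting to be the set of rules over the remaining atoms that are SE consequences of the program. They approach its computation through the calculus of Wong (2008). Following Eiter and Wang (2008), they also apply it to groups of agents. Each agent forgets some atoms on its own, and an *agreement* is an answer set of the union of the results.

This operation is not local. The restriction of the SE models of a disjunctive program to a smaller signature need not be definable by a disjunctive program (Wang et al. 2014). Moreover, forgetting need not commute with adding rules over the remaining atoms; in the terminology of Gonçalves, Knorr and Leite (2016), *strong invariance* fails. One remedy is to enlarge the language. The logic of here-and-there has Craig and uniform interpolation, for which constructions are available (Gabbay, Pearce and Valverde 2011; Heuer and Wernhard 2024; Wernhard 2026). These interpolants, however, are in general not disjunctive programs.

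In this paper we keep the language and ask a question that seems not to have been considered: *can the information lost by forgetting locally be recovered by forgetting locally again?* We answer it in three settings.

1. When agents overlap only in a public signature that all may use, the answer is always yes. We find the exact worst-case number of messages (Theorem 2).
2. When each agent is confined to its own signature, the answer depends on the network. Hierarchical networks take the place that acyclic ones have in classical logic (Theorem 3).
3. When a step may involve any $k$ atoms, the answer depends on $k$. For a fixed target, pathwidth bounds the $k$ that is needed, and treewidth does not. We give matching upper and lower bounds for both parameters, and for the length of Wong's derivations in terms of treewidth (Theorems 4–6).

All lower bounds are unconditional and hold for normal programs with constraints.

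The lower bounds in the third setting borrow from proof complexity. Our encoding makes derivations with rules behave like positive resolution. Buresh-Oppenheim and Pitassi (2007) separated the dual refinement, negative resolution, from general resolution by means of pebbling formulas, and our tree example is a formula of that kind. The adversary arguments are in the style of Atserias and Dalmau (2008). The passage from width to length uses substitution and random restriction, an idea of Alekhnovich and Razborov (see Ben-Sasson 2009).

## 2 Answer Set Programming

We work over a finite alphabet $\mathcal A$, whose subsets are called *signatures*. A *rule* has the form
$$A\leftarrow B,\ {\sim}C,$$
where $A$, $B$ and $C$ are sets of atoms, possibly all empty. The head $A$ is read disjunctively, $B$ is the positive body, and $C$ is the negative body. There are $8^{|W|}$ rules over a signature $W$. A *program* $P$ is a set of rules, and $\sigma(P)$ is the set of its atoms. It is *normal* if no head has more than one atom. We write $P_{|W}$ for the set of rules of $P$ over $W$.

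### 2.1 SE Models

An *SE interpretation* on $W$ is a pair $u=(X,Y)$ with $X\subseteq Y\subseteq W$ (Turner 2003). We also view $u$ as a function with value 2 on $X$, 1 on $Y\setminus X$, and 0 elsewhere. We put $\hat u=(Y,Y)$, and call $u$ *total* if $u=\hat u$.

Say that $u$ *violates* $A\leftarrow B,{\sim}C$ if
$$A\cap X=\emptyset,\qquad B\subseteq X,\qquad C\cap Y=\emptyset .$$
Then $u$ is an *SE model* of $P$, written $u\models P$, if neither $u$ nor $\hat u$ violates a rule of $P$. The total SE models correspond to the classical models. A set $Y$ is an *answer set* if $(Y,Y)$ is the one and only SE model with second component $Y$. Programs have the same SE models iff they are strongly equivalent (Lifschitz, Pearce and Valverde 2001; Turner 2003). We write $P\models_s r$ if every SE model of $P$ is an SE model of $r$.

Order the interpretations on a signature by
$$(X,Y)\preceq(X',Y')\quad\text{iff}\quad X=X'\text{ and }Y\subseteq Y'.$$
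Going down in this order turns 1s into 0s. Three facts are immediate from the definitions.

- **(F1)** If $v$ violates $r$ and $u\preceq v$, then $u$ violates $r$.
- **(F2)** For $v=(X,Y)$ on $W$, let $r_v$ be the rule $(Y\setminus X)\leftarrow X,{\sim}(W\setminus Y)$. Then $u$ violates $r_v$ iff $u_{|W}\preceq v$.
- **(F3)** $P\models_s r$ iff no SE model of $P$ violates $r$. (If $u\models P$ then $\hat u\models P$.)

### 2.2 SE Consequence

Wong's calculus has the following axioms and inference rules.

- **Taut:** $x\leftarrow x$.
- **Contra:** $\leftarrow x,{\sim}x$.
- **Nonmin:** add atoms to the head, positive body or negative body of a rule.
- **WGPPE:** from $A_1\leftarrow B_1,x,{\sim}C_1$ and $A_2;x\leftarrow B_2,{\sim}C_2$, infer $A_1;A_2\leftarrow B_1,B_2,{\sim}C_1,{\sim}C_2$.
- **S-HYP:** from side premises $A_i\leftarrow B_i,{\sim}x_i,{\sim}C_i$ for $1\le i\le n$ and the main premise $A\leftarrow x_1,\dots,x_n,{\sim}C$, infer
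$$A_1;\dots;A_n\leftarrow B_1,\dots,B_n,{\sim}C_1,\dots,{\sim}C_n,{\sim}A,{\sim}C.$$

The *length* of a derivation is the number of rules in it.

**Theorem 1** (Wong 2008). *Let $P$ and $r$ be over $W$. Then $P\models_s r$ iff $r$ has a derivation from $P$ consisting of rules over $W$.*

We shall need the fact that no atoms outside $W$ are used, so we recall why it holds. Suppose $r$ is underivable over $W$, and enlarge it to a maximal underivable rule $A\leftarrow B,{\sim}C$. By the first four items, $A$ and $B$ partition $W$, and $C\subseteq A$. So $u=(B,W\setminus C)$ violates $r$, and by Nonmin it violates no rule of $P$. Suppose $\hat u$ violated a rule of $P$ with positive body $x_1,\dots,x_n$. Each $A\leftarrow B,{\sim}x_i,{\sim}C$ is derivable by maximality, so S-HYP (or Nonmin, if $n=0$) would derive $A\leftarrow B,{\sim}C$. Hence $u\models P$, and $P\not\models_s r$.

## 3 The Approach

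### 3.1 Formal Preliminaries

It is convenient to name the atoms that are kept. For a *target* signature $S$, put
$$P{\downarrow}S=\{r \text{ over } S\mid P\models_s r\}.$$
This is $\mathit{Forget}(P,\mathcal A\setminus S)$ in the notation of Delgrande and Wang. The following lemma reflects the known closure condition on the SE models of disjunctive programs (see Eiter et al. 2013).

**Lemma 1.** *An interpretation $v$ on $S$ is an SE model of $P{\downarrow}S$ iff for each $v'\in\{v,\hat v\}$ there is $u\models P$ with $u_{|S}\preceq v'$.*

**Proof.** If there is no such $u$, then $r_{v'}\in P{\downarrow}S$ by (F2) and (F3), and $v'$ violates this rule. If there is one, then by (F1) $v'$ violates no rule of $P{\downarrow}S$. $\Box$

**Example 1.** Let $P_1=\{s\leftarrow{\sim}a.\ \ \leftarrow a,s.\}$ and $P_2=\{\leftarrow{\sim}s.\}$. The SE models of $P_1$ give $s$ the values 0 and 2, but not 1. By Lemma 1, $P_1{\downarrow}\{s\}$ permits all three values, and so contains only tautologies. Thus $P_1\cup P_2$ has the answer set $\{s\}$, while $(P_1{\downarrow}\{s\})\cup P_2$ has none. Forgetting a private atom has destroyed an agreement.

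The example also shows that the SE models of $P{\downarrow}S$ need not all be restrictions of those of $P$, contrary to Proposition 2 of Delgrande and Wang (2014). We use only their definition of forgetting.

**Definition 1.** A *network* $\mathcal N$ is a family of signatures. An *$\mathcal N$-derivation* from $P$ is a sequence of rules in which each rule is in $P$, or is an SE consequence of some earlier rules that lie, together with it, over a single member of $\mathcal N$. It is *$k$-local* if $\mathcal N$ consists of all signatures with at most $k$ atoms.

This covers every procedure that repeatedly selects stored rules over one member of $\mathcal N$, forgets some atoms from them, and stores the result.

Fix $P$ and $\mathcal N$, and let $D$ be the set of rules that have $\mathcal N$-derivations. Call $W$ *admissible* if it is contained in a member of $\mathcal N$. For such $W$, let $T(W)$ be the set of SE models on $W$ of $D_{|W}$. Call $u$ *firm* on $W$ if it is $\preceq$-minimal in $T(W)$.

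**Lemma 2.** *Let $W\subseteq W'$ and $S$ be admissible.*

1. *If $u\in T(W')$, then $u\models P_{|W'}$ and $u_{|W}\in T(W)$.*
2. *Every firm interpretation on $W$ extends to a firm interpretation on $W'$.*
3. *If every firm interpretation on $S$ extends to an SE model of $P$, then $P{\downarrow}S\subseteq D$.*

**Proof.** Part 1 is clear.

For Part 2, let $v$ be firm on $W$. Some $u\in T(W')$ has $u_{|W}\preceq v$. Otherwise $D_{|W'}\models_s r_v$, so $r_v\in D_{|W}$, although $v$ violates $r_v$. A minimal such $u$ is firm. Also $u_{|W}=v$, by Part 1 and the minimality of $v$.

For Part 3, let $r\notin D$ be over $S$. Then $D_{|S}\not\models_s r$, so some $v\in T(S)$ violates $r$. By (F1) we may take $v$ firm. Its extension shows that $P\not\models_s r$. $\Box$

### 3.2 Forgetting by Dialogue

Let $P_1,\dots,P_m$ be programs, $m\ge2$, any two of which share only atoms of a public signature $S$ with $|S|=n$. The agents speak in cyclic order, and $i(t)$ denotes the speaker of message $t$. Each announces the result of forgetting its private atoms, taking into account what it has heard:
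$$Q_0=\emptyset,\qquad Q_t=(P_{i(t)}\cup Q_{t-1}){\downarrow}S.$$
The joint result is $J=(P_1\cup\dots\cup P_m){\downarrow}S$. Clearly $Q_{t-1}\subseteq Q_t\subseteq J$.

**Theorem 2.**

1. *$Q_t=J$ for $t\ge(m-1)(n+1)+1$.*
2. *For $t\ge2m-1$ and every set $F$ of facts over $S$, the programs $Q_t\cup F$ and $J\cup F$ have the same answer sets.*
3. *Both bounds are optimal for all $m\ge2$ and $n\ge1$, even for normal programs with one private atom each.*

**Proof.** Let $E_i$ be the set of restrictions to $S$ of SE models of $P_i$. Since the agents' private atoms are disjoint, every member of $\bigcap_iE_i$ is an SE model of $J$.

A member of $E_{i(t)}$ that satisfies $Q_{t-1}$ also satisfies $Q_t$. By Lemma 1, every $v\models Q_t$ lies above such a member. Iterating, we obtain a chain
$$u_1\preceq\dots\preceq u_t\preceq v,\qquad u_j\in E_{i(j)},\quad u_j\models Q_j. \tag{1}$$
If $m$ consecutive $u_j$ coincide, their common value is an SE model of $J$.

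*Part 1.* A chain has at most $n+1$ distinct members. So if $t>(m-1)(n+1)$, then $m$ consecutive members coincide. By (F1), $v$ then violates no rule of $J$. By (F3), every rule of $J$ follows from $Q_t$, and so belongs to it.

*Part 2.* If $v$ is total then (1) is constant. Hence $Q_j$ and $J$ have the same classical models for $j\ge m$. As $Q_t\subseteq J$, every answer set of $Q_t\cup F$ is therefore one of $J\cup F$.

Conversely, let $Y$ be an answer set of $J\cup F$, and let $v=(X,Y)\models Q_t\cup F$. We must show that $X=Y$. In (1), write $u_m=(X,Y')$. Then $Y'$ is a classical model of $Q_m\cup F$, and hence of $J\cup F$. Since $(Y',Y')\preceq(Y',Y)$, (F1) gives $(Y',Y)\models J\cup F$. So $Y'=Y$. It follows that $u_m=\dots=u_{2m-1}=v$, whence $v\models J\cup F$ and $X=Y$.

*Part 3.* Let $S=\{s_1,\dots,s_n\}$ and $Y_\ell=\{s_1,\dots,s_\ell\}$. Divide the first $(m-1)(n+1)$ messages into phases $0,\dots,n$, each of $m-1$ consecutive messages. Exactly one agent is silent in each phase. Let $P_i$ consist of $s_1\leftarrow{\sim}a_i$ and, for each phase $\ell$ in which $i$ is silent, the constraint
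$$\leftarrow a_i,\ s_\ell,\ {\sim}s_{\ell+1}.$$
The literals $s_0$ and ${\sim}s_{n+1}$ are omitted.

Given an SE model $(X,Y)$ of the union, take the largest $\ell$ with $Y_\ell\subseteq Y$. The agent $i$ that is silent in phase $\ell$ has $a_i\notin Y$, so $s_1\in X$. Thus $s_1\leftarrow$ belongs to $J$.

We claim that $v_\ell=(\emptyset,Y_\ell)$ satisfies $Q_t$ throughout phase $\ell$. Initially $v_0\models Q_0$. Every speaker $i$ of phase $\ell$ has $(\emptyset,Y_\ell\cup\{a_i\})\models P_i$. So $v_\ell\in E_i$, and $v_\ell$ survives the phase. For $\ell<n$ we have $v_\ell\preceq v_{\ell+1}$, and $Y_{\ell+1}$ is a classical model of the union. So $v_\ell\models Q_t$ implies $v_{\ell+1}\models Q_t$, by (F1). This proves the claim, and shows that $s_1\leftarrow$ is not in $Q_{(m-1)(n+1)}$.

For the programs with $n=1$, the set $\{s_1\}$ is an answer set of $J$. It is not one of $Q_{2m-2}$, which has the SE model $(\emptyset,\{s_1\})$. This remains so if unused public atoms are added. $\Box$

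Thus the loss in Example 1 can always be repaired without mentioning a private atom. There, the second agent announces $\leftarrow{\sim}s$, and the first replies with $s\leftarrow$. Two agents settle the answer sets in three messages, but may need $n+2$ to reach strong equivalence. No other exchange of consequences over $S$, in the same speaking order, is faster: by induction, its first $t$ messages are contained in $Q_t$.

### 3.3 A Characterisation of Complete Networks

**Aside: Propositional Logic.** Classically, $\exists p\,(\phi\wedge\psi)$ is equivalent to $(\exists p\,\phi)\wedge\psi$ when $p$ does not occur in $\psi$. As a result, message passing is complete on every acyclic network, for any target held by one of its members (Beeri et al. 1983; Amir and McIlraith 2005).

**Logic Programs.** Let $\mathcal N=(\Sigma_1,\dots,\Sigma_m)$ and $S\subseteq\Sigma_1$. Say that $\mathcal N$ is *complete for $S$* if, for all programs $P_i$ over $\Sigma_i$, every rule of $(\bigcup_iP_i){\downarrow}S$ has an $\mathcal N$-derivation from $\bigcup_iP_i$.

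Put $ag(p)=\{i\mid p\in\Sigma_i\}$. The network is *hierarchical* if any two sets $ag(p)$ and $ag(q)$ are nested or disjoint. The term comes from database theory (Dalvi and Suciu 2007). The network is *connected* if the graph that joins $i$ and $j$ when $\Sigma_i\cap\Sigma_j\neq\emptyset$ is connected.

**Theorem 3.** *If $\mathcal N$ is hierarchical and $S\subseteq\Sigma_i$ for all $i$, then $\mathcal N$ is complete for $S$. The converse holds whenever $\mathcal N$ is connected, $S\ne\emptyset$, and each $\Sigma_i$ has an atom $a_i\notin S$ that is in no other $\Sigma_j$.*

**Proof.** *Sufficiency.* Order the atoms of $\bigcup_i\Sigma_i\setminus S$ linearly, so that $|ag(p)|$ is non-increasing. For $p\in\Sigma_i\setminus S$, put
$$W_p=S\cup\{q\in\Sigma_i\setminus S\mid q\le p\}.$$
Every $q$ in this set has $ag(q)\supseteq ag(p)$, so $W_p$ does not depend on $i$. Also, $W_p\setminus\{p\}$ is either $S$ or $W_q$ for some $q<p$.

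Let $v$ be firm on $S$. By Lemma 2.2, we can choose in order a firm $u_p$ on each $W_p$, extending $v$ or $u_q$ respectively. Extend $v$ to $u$ by $u(p)=u_p(p)$. By induction, $u$ extends every $u_p$. Each $\Sigma_i$ is $S$ or some $W_p$, so $u\models P_i$ for all $i$. Lemma 2.3 now applies.

*Necessity.* We construct programs $P_i$ whose union entails a fact $g\leftarrow$ with $g\in S$. We also construct a program $K$ that does not entail this fact, and that has the following property for each $i$:

> $(*)$ For every $u\models K$ there is $u'\models P_i\cup K$ with $u'\preceq u$ on $\Sigma_i\setminus\{a_i\}$.

To see that this suffices, put $D_i=(P_i\cup K){\downarrow}\Sigma_i$. By $(*)$, (F1) and (F3), every rule of $D_i$ that avoids $a_i$ follows from $K$. In a step over $\Sigma_i$, a premise from $D_j$ with $j\ne i$ avoids $a_j$, and so follows from $K$. By induction, every derivable rule is in some $D_i$. The fact $g\leftarrow$ is in none.

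In both cases below, the programs not mentioned are empty. Property $(*)$ is trivial when $P_i\subseteq K$.

*Case 1: some $g\in S$ is missing from some signature.* By connectedness there are $i$, $j$ and $p$ with $g\in\Sigma_j\setminus\Sigma_i$ and $p\in\Sigma_i\cap\Sigma_j$. Take
$$P_i=\{p\leftarrow{\sim}a_i.\ \ \leftarrow a_i,p.\},\qquad P_j=K=\{g\leftarrow p.\ \ g\leftarrow{\sim}p.\}.$$
Since $P_i$ excludes $p=1$, the union entails $g\leftarrow$. The program $K$ does not, as $p=g=1$ shows. For $(*)$, if $u(p)=2$, set $a_i$ to 0. Otherwise set $p$ to 0, and set $g$ and $a_i$ to 2.

*Case 2: all signatures contain $S$, but $\mathcal N$ is not hierarchical.* There are atoms $p,q$ and agents $i,j,l$ such that $\Sigma_j$ contains both atoms, $\Sigma_i$ contains only $p$, and $\Sigma_l$ contains only $q$. Choose $g\in S$, which is necessarily distinct from $p$ and $q$. Take
$$P_i=\{g\leftarrow{\sim}a_i.\ \ \leftarrow a_i,p.\},\qquad P_l=\{g\leftarrow{\sim}a_l.\ \ \leftarrow a_l,q.\},$$
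$$P_j=\{\leftarrow{\sim}p,{\sim}q.\},\qquad K=P_j\cup\{g\leftarrow p.\ \ g\leftarrow q.\}.$$
In an SE model of the union, $p$ or $q$ is non-zero. So $a_i$ or $a_l$ is 0, and $g=2$. The program $K$ has the SE model $p=q=g=1$.

For $(*)$ at $i$, note that $u\models K$ implies $u(g)\ge1$. If $u(g)=2$, set $a_i$ to 0. If $u(g)=1$, then $u(p)\le1$; set $p$ to 0, $q$ to 1 and $a_i$ to 2. Agent $l$ is symmetric. $\Box$

For instance, the acyclic network $(\{g,p,a_1\},\{g,p,q,a_2\},\{g,q,a_3\})$ is incomplete for $\{g\}$, however many messages are sent.

### 3.4 Computation of Forgetting by Small Steps

We now allow a step to involve any $k$ atoms. Let $G(P,S)$ be the graph on $\sigma(P)\setminus S$ in which two atoms are adjacent if they occur in a common rule.

A *tree decomposition* of a graph is a tree of vertex sets, called bags. Each vertex and each edge lies in a bag, and the bags containing a given vertex form a subtree. Every clique then lies in a bag. The width is the largest bag size minus one. *Treewidth* is the least possible width, and *pathwidth* is the least width when the tree is a path.

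In propositional logic, treewidth $w$ allows forgetting by steps on $|S|+w+1$ atoms. For programs we obtain the following.

**Theorem 4.**

1. *If $G(P,S)$ has pathwidth at most $w$, then every rule of $P{\downarrow}S$ has a $k$-local derivation, where $k=|S|+(w+1)(2w+5)$.*
2. *For every $d\ge1$ there is a normal program $P$ that entails $g\leftarrow$, such that $G(P,\{g\})$ has pathwidth at most $8d$ and $g\leftarrow$ has no $d^2$-local derivation.*

The difficulty in Part 1 is that a restriction of a firm interpretation need not be firm. So we cannot build a model by sweeping along the path. Instead we use induction on the number of 1s that a bag is forced to contain.

**Proof of Part 1.** Let $b=w+1$. Let $V_1,\dots,V_N$ be the bags in order, and put $V_0=V_{N+1}=\emptyset$. Each rule of $P$ is over some $S\cup V_i$. Write $\|u\|_i$ for the number of atoms of $V_i$ to which $u$ gives the value 1.

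Let $L<R$, and let $u$ be defined at least on $S\cup V_L\cup V_R$. Say that $u$ *fits* $[L,R]$ if its restriction to that set extends to an interpretation on $S\cup V_L\cup\dots\cup V_R$ that satisfies $P_{|S\cup V_i}$ for all $L\le i\le R$. Whenever the interpretations are defined on the sets concerned:

- (a) a member of $T(W)$ fits $[L,L+1]$, by Lemma 2.1;
- (b) if $u$ fits $[L,i]$ and $[i,R]$, then it fits $[L,R]$, since the domains of the two extensions meet in $S\cup V_i$.

For $0\le\theta\le b+1$, a *$\theta$-obstruction* is a tuple $(W,u,L,R)$ such that:

- $S\cup V_L\cup V_R\subseteq W$ and $|W|\le|S|+2b\theta$;
- $u$ is firm on $W$ and does not fit $[L,R]$;
- for $L<i<R$, every $u'\in T(W\cup V_i)$ that extends $u$ has $\|u'\|_i\ge\theta$.

All signatures here are admissible, because $|S|+2b(b+1)+b=k$.

If a firm $v$ on $S$ does not extend to an SE model of $P$, then $(S,v,0,N+1)$ is a 0-obstruction. On the other hand, there is no $(b+1)$-obstruction. Indeed, by (a) there would be an $i$ with $L<i<R$. Lemma 2.2 would give an extension $u'\in T(W\cup V_i)$, and $\|u'\|_i\le b$. By Lemma 2.3, it therefore suffices to turn a $\theta$-obstruction $(W,u,L,R)$ with $\theta\le b$ into a $(\theta+1)$-obstruction.

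Call $(u',L',R')$ a *candidate* if $L\le L'<R'\le R$ and, with $W'=W\cup V_{L'}\cup V_{R'}$:

- $u'\in T(W')$ extends $u$ and does not fit $[L',R']$;
- $\|u'\|_i=\theta$ for each $i\in\{L',R'\}\setminus\{L,R\}$.

The triple $(u,L,R)$ is a candidate. Choose a candidate with $R'-L'$ least.

First, $u'$ is firm. Let $u''\preceq u'$ be in $T(W')$. Since $u$ is firm, $u''$ extends $u$. For $i\in\{L',R'\}\setminus\{L,R\}$ we then have $\|u''\|_i\ge\theta=\|u'\|_i$, so $u''$ and $u'$ agree on $V_i$. Hence $u''=u'$.

Second, let $L'<i<R'$, and let $u''\in T(W'\cup V_i)$ extend $u'$. Restricting to $W\cup V_i$ shows that $\|u''\|_i\ge\theta$. By (b), $u''$ fails to fit one of $[L',i]$ and $[i,R']$. If $\|u''\|_i=\theta$, a restriction of $u''$ would give a candidate with this shorter interval. So $\|u''\|_i\ge\theta+1$.

Since $|W'|\le|W|+2b$, the tuple $(W',u',L',R')$ is a $(\theta+1)$-obstruction. $\Box$

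The remaining lower bounds use a common encoding. Let $\Phi=(\phi_e)_e$ be a jointly unsatisfiable family of CNF formulas over a set of atoms $Z$. With new atoms $g$ and $a_e$, let $P_\Phi$ consist of the rules
$$g\leftarrow{\sim}a_e\qquad\text{and}\qquad\leftarrow a_e,\ C^-,\ {\sim}C^+$$
for each $e$ and each clause $C$ of $\phi_e$. Here $C^+$ and $C^-$ are the atoms that occur positively and negatively in $C$. In an SE model $(X,Y)$, the set $Y$ falsifies some $\phi_e$. Then $a_e\notin Y$, and so $g\in X$. Thus the normal program $P_\Phi$ entails $g\leftarrow$.

**Lemma 3.** *Let a non-empty family of subsets of $Z$, called* safe*, be closed under subsets. Suppose that for every signature $W$ with $|W|\le k$, and every safe $O\subseteq W$, there is a truth assignment $\alpha$ on $Z$ such that:*

1. *$\alpha$ is false on $O$;*
2. *$\alpha$ satisfies $\phi_e$ whenever $a_e\in W$;*
3. *the set of atoms of $W\cap Z$ that are false under $\alpha$ is safe.*

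*Then $g\leftarrow$ has no $k$-local derivation from $P_\Phi$.*

**Proof.** Call a rule *bad* if its positive body is empty and its negative body is safe. The fact $g\leftarrow$ is bad, and no rule of $P_\Phi$ is bad.

Suppose $r$ is the first bad rule of a $k$-local derivation. Let $W$ be the signature of its step, and $O$ its negative body. Take $\alpha$ as in the statement. Obtain $Y$ from $\mathcal A$ by removing the atoms false under $\alpha$ and the atoms $a_e\notin W$.

Then $Y$ is a classical model of $P_\Phi$, and hence of all premises of the step. Since $(\emptyset,Y)$ violates $r$, it must violate a premise. That premise has an empty positive body, and its negative body lies within the safe set $W\setminus Y$. So it is bad, a contradiction. $\Box$

**Proof of Theorem 4, Part 2.** Let $N=8^d$. Take disjoint blocks $Z_1,\dots,Z_{N-1}$ of $4d$ atoms each. Let $\pi_i$ be the parity of the number of false atoms in $Z_i$, and put $\pi_0=0$ and $\pi_N=1$. For $1\le e\le N$, let $\phi_e$ express $\pi_{e-1}=\pi_e$. The family is unsatisfiable. With $Z_0=Z_N=\emptyset$, the bags $Z_{e-1}\cup Z_e\cup\{a_e\}$ show that the pathwidth is at most $8d$.

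A *list* is a sequence $(i_1,\dots,i_t)$ of distinct block indices with $t\le d$. It determines nested intervals, starting from $[L_0,R_0]=[0,N]$. If $L_{j-1}<i_j<R_{j-1}$, then $[L_j,R_j]$ is the longer of $[L_{j-1},i_j]$ and $[i_j,R_{j-1}]$, or the left one in a tie. Otherwise the interval is unchanged.

Let $\beta_j=0$ if $i_j\le L_j$, and $\beta_j=1$ if $i_j\ge R_j$. The *quota* of the $j$th entry is
$$q_j=4d-2j+\beta_j .$$
It depends only on $i_1,\dots,i_j$, and $2d\le q_j<4d$. A quota at an earlier position exceeds a quota at a later position, even in different lists.

Call $O$ safe if there is a list such that $|O\cap Z_{i_j}|\le q_j$ for all $j$, and $|O\cap Z_i|<d$ for all unlisted $i$. We verify the hypothesis of Lemma 3 for $k=d^2$.

Let $O\subseteq W$ be safe, with $|W|\le d^2$. Call $i$ *heavy* if $|W\cap Z_i|\ge d$. There are at most $d$ heavy indices. In a list witnessing that $O$ is safe, delete the entries that are not heavy, and append the missing heavy indices. The new list is again a witness for $O$, for three reasons:

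- A retained entry either has the same predecessors or has moved to an earlier position. So its quota has not decreased.
- An appended block contains fewer than $d$ atoms of $O$.
- An unlisted block contains fewer than $d$ atoms of $W$.

The last interval $[L,R]$ of the new list has $R-L\ge 8^d/2^d>d^2$. Choose $e$ with $L<e\le R$ and $a_e\notin W$.

Make $\alpha$ false on $O$. In the $j$th listed block, make exactly $q_j$ atoms false. The parity of that block is then $\beta_j$, which is 0 if $i_j<e$ and 1 otherwise. In each unlisted block, make at most one further atom false, so that again $\pi_i=0$ for $i<e$ and $\pi_i=1$ for $i\ge e$.

Then $\alpha$ satisfies every formula except $\phi_e$. The new list witnesses that its false atoms in $W$ form a safe set. $\Box$

Next we show that branching defeats every fixed $k$. Take a complete binary tree of height $2t$, whose edges may be subdivided. Give each node $x$ its own block $Z_x$ of $c$ atoms, and let $\psi_x$ be their disjunction. Let $\phi_x$ be the implication
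$$\psi_x\rightarrow\bigvee\{\psi_y\mid y\text{ is a child of }x\},$$
written as $c$ clauses. At the root, add the clause $\psi_x$. The resulting family $\Phi(c,t)$ is unsatisfiable, since the disjunction is empty at a leaf.

**Lemma 4.** *If $2^{t-1}>ct$, then $g\leftarrow$ has no $ct$-local derivation from $P_{\Phi(c,t)}$.*

**Proof.** Say that $O$ *closes* a node $x$ if $Z_x\subseteq O$. Call $O$ safe if some branch from the root to a leaf has no closed node.

Let $O\subseteq W$ be safe, with $|W|\le ct$. At most $t$ nodes are closed. Fix a branch without closed nodes. The $t+1$ highest subtrees hanging off it are disjoint, and each has at least $2^{t-1}$ leaves. One of them has no closed node. Since $2^{t-1}>|W|$, there is a branch without closed nodes whose leaf $x$ has $a_x\notin W$.

Make true exactly the atoms outside $O$ in the blocks of this branch. Every formula except $\phi_x$ holds, and the set of false atoms is safe. So Lemma 3 applies. $\Box$

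A *$c$-program on a graph $H$* is a program whose atoms can be placed on the vertices of $H$, at most $c$ on each, so that every rule uses only the atoms of one vertex or of two adjacent vertices.

**Theorem 5.** *Let $c\ge5$, and let $\mathcal H$ be a class of finite graphs. The following are equivalent.*

1. *There is $k$ such that every fact entailed by a $c$-program on a graph in $\mathcal H$ has a $k$-local derivation.*
2. *$\mathcal H$ has bounded pathwidth.*

**Proof.** Replacing each vertex by its atoms multiplies bag sizes by at most $c$. So (2) implies (1) by Theorem 4.

Suppose (2) fails. Then every forest is a minor of some member of $\mathcal H$ (Robertson and Seymour 1983). A binary tree has maximum degree three, so every complete binary tree has a subdivision that is a subgraph of some member.

Form $P_{\Phi(1,t)}$ on such a subdivision. Replace each rule $g\leftarrow{\sim}a_x$ by $g_x\leftarrow{\sim}a_x$, and add $g_x\leftarrow g_y$ for each child $y$ of $x$. At $x$, place $a_x$, $g_x$ and the blocks of its children. At the root, also place its own block. The result is a 5-program that entails $g_{\mathrm{root}}\leftarrow$.

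The proof of Lemma 3 applies unchanged: the new rules are not bad, and they hold in $Y$ because $Y$ contains every $g_x$. By the proof of Lemma 4, there is no $t$-local derivation when $t\ge3$. As $t$ is arbitrary, (1) fails. $\Box$

### 3.5 SE Consequence Revisited

SE entailment translates into classical entailment between clauses, with two variables per atom (Lin 2002). The translation at most doubles the bags of a tree decomposition. For a fixed target, treewidth $w$ and $n$ atoms, it therefore has resolution proofs of length $2^{O(w)}n$ (Rish and Dechter 2000). Derivations in Wong's calculus cannot match this.

**Theorem 6.** *All implied constants below are absolute.*

1. *Suppose $G(P,S)$ has $n\ge2$ vertices and treewidth at most $w$, where $w\ge1$. Every rule of $P{\downarrow}S$ has a $k$-local derivation with $k=|S|+O(w\log n)$. It also has a derivation in Wong's calculus of length at most $8^{|S|}n^{O(w)}$.*
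2. *For every $w\ge11$ and infinitely many $n$, there is a normal program $P$ with $2^{O(w)}n$ rules that entails $g\leftarrow$, such that $G(P,\{g\})$ has $n$ vertices and treewidth at most $w$. Every $k$-local derivation of $g\leftarrow$ from $P$ has $k=\Omega(w\log n)$, and every derivation in Wong's calculus has length $n^{\Omega(w)}$.*

**Proof.** *Part 1.* There is a rooted forest on the vertices, of depth $h=O(w\log n)$, such that every edge of the graph joins a vertex to one of its ancestors (Bodlaender et al. 1995). For each branch, take the signature consisting of $S$ and the atoms on that branch. These signatures form a hierarchical network, and each rule of $P$ is over one of them.

Theorem 3 gives derivations in this network, and they are $(|S|+h)$-local. By Theorem 1, each step can be carried out in Wong's calculus within its own signature. Once repetitions are removed, at most $n\,8^{|S|+h}$ rules remain.

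*Part 2.* Put $c=\lfloor(w-2)/9\rfloor$, and take any $t$ with $2^{t-1}>ct$. Let $P_0=P_{\Phi(c,t)}$, on the tree without subdivisions. Give node $x$ the bag consisting of $a_x$, $Z_x$ and the blocks of its children. This is a tree decomposition of $G(P_0,\{g\})$ with bags of size at most $3c+1$.

Give each atom $p\neq g$ of $P_0$ three copies. Such atoms occur only in bodies. Let $P$ consist of all rules obtained from a rule of $P_0$ by replacing each body literal by two of its three copies, with the same sign. Then $G(P,\{g\})$ has treewidth at most $9c+2\le w$. It has
$$n=3(c+1)(2^{2t+1}-1)\le2^{3t+3}$$
vertices, and $P$ has $2^{O(c)}n$ rules. In particular, $ct=\Omega(w\log n)$.

Given an interpretation of $P$, assign to each $p$ the median of the values of its copies, and keep the value of $g$. This commutes with $u\mapsto\hat u$. If the result violates a rule of $P_0$, then the original violates one of the corresponding rules of $P$. Hence SE models of $P$ yield SE models of $P_0$, and $P$ entails $g\leftarrow$.

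Now, independently for each $p$, choose a uniformly random bijection from its copies to $\{0,p,2\}$. Thus one copy is fixed to 0, one is fixed to 2, and one is renamed $p$. Leave $g$ alone, and fix any other atom to 0. This restriction $\rho$ turns an interpretation $u$ on $\sigma(P_0)$ into an interpretation $u^\rho$ of $P$, and it commutes with $u\mapsto\hat u$.

A rule is *killed* if it has an atom fixed to 2 in its head or negative body, or an atom fixed to 0 in its positive body. No $u^\rho$ violates a killed rule. For a surviving rule $r$, form $r^\rho$ by deleting the fixed atoms and renaming the rest. Then $u$ violates $r^\rho$ iff $u^\rho$ violates $r$.

Consequently, the restriction of a surviving conclusion follows from the restrictions of its surviving premises. Also, the surviving rules of $P$ restrict to rules of $P_0$. So a $k$-local derivation of $g\leftarrow$ from $P$ restricts to one from $P_0$, and Lemma 4 gives $k>ct$.

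Finally, let $j=\lfloor ct/2\rfloor$. Suppose that $g\leftarrow$ has a derivation from $P$ in Wong's calculus of length less than $(3/2)^j$. A rule that mentions copies of at least $j$ different atoms survives with probability at most $(2/3)^j$. So some $\rho$ kills all such rules in the derivation. Every surviving rule then restricts to a rule with at most $j$ atoms, counting $g$.

We check that the restricted derivation is $2j$-local. Consider a step whose conclusion survives.

- If the step is not S-HYP, its premises contain at most one atom outside the conclusion.
- If it is S-HYP and the main premise survives, every atom of the step occurs in that premise or in the conclusion.
- If it is S-HYP and the main premise is killed, then some $x_i$ is fixed to 0, because $A$ and $C$ lie in the negative body of the surviving conclusion. The $i$th side premise then survives. Its restriction alone yields the restricted conclusion, by Nonmin.

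Since $2j\le ct$, this contradicts Lemma 4. The length is therefore at least $(3/2)^j=n^{\Omega(w)}$. $\Box$

In particular, there is no function $f$ for which Wong's derivations of facts are bounded by $f(w)$ times a fixed polynomial in the size of the program.

## 4 Conclusion

We have determined when forgetting under SE consequence can be assembled from local applications of the same operation. Over a common public signature, a dialogue always succeeds, although strong equivalence may take many more messages than agreement on answer sets. Under the assumptions of Theorem 3, agents with different signatures are guaranteed to succeed exactly when they share the target and form a hierarchy. Steps of bounded size suffice exactly on classes of graphs of bounded pathwidth, and the size needed is quadratic in the pathwidth of the program. These costs come from keeping every intermediate result in the form of disjunctive rules, since the classical translation avoids them.

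One question left open concerns length under bounded pathwidth. For a fixed target, Theorem 6 gives derivations of length $n^{O(w)}$. We do not know whether $f(w)\,n^{O(1)}$ is possible when $w$ is the pathwidth.
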